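# HOW MANY POLICIES MUST BE PROBED IN THE ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study adaptive time sharing for finite Markov chains with average-cost constraints. A deterministic policy is chosen for each regeneration cycle, and the controller learns only from the lengths and total costs of the cycles it designates as probes. With $n$ states and action set $\mathbf A$, the algorithm of Altman and Shwartz probes all $|\mathbf A|^n$ deterministic policies. We ask how far this number can be reduced, assuming feasibility and irreducibility under every deterministic policy.

Call a chain feed-forward if the state increases between returns to 0. A scheme that is optimal for all such chains, including those with several optimal policies, must probe $\Omega(n^2|\mathbf A|)$ policies with probability at least $1/3$ on one of them. It needs exponentially many if its list is fixed in advance. The first bound is sharp for feed-forward chains, where $n^2|\mathbf A|$ policies suffice with high probability.

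For general chains with $K$ constraints we construct an optimal scheme which, with high probability, uses only $O((K+1)^2n^4|\mathbf A|^2\log|\mathbf A|)$ policies during its entire infinite run, whatever the transition probabilities. For fixed $K$, the worst-case number of policies that must be probed infinitely often is $\Theta(n|\mathbf A|)$. These bounds count policies, not time or computation.

**Keywords:** Constrained Markov chains, adaptive control, time sharing, lower bounds, Condorcet winning sets.

## INTRODUCTION

Altman and Shwartz [2] give two methods for the adaptive control of a constrained Markov chain. One estimates the $n^2|\mathbf A|$ transition probabilities. The other, Policy Time Sharing, runs deterministic policies for whole cycles and estimates only their average costs. It therefore suits a supervisor who can install a policy and read its accumulated costs, but cannot follow the state. Its drawback, noted in [2, Section 3.3], is that all $|\mathbf A|^n$ policies are probed. We investigate how much of this is necessary. The model is given in Section 1.

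Treating policies as the arms of a bandit is classical; see Agrawal, Teneketzis and Anantharam [1]. Recent work on constrained learning, such as [14,15], obtains rates of convergence, but from observed transitions. Zhuo, Gupta and Nagarajan [17] study unconstrained episodic problems in which only the total reward is observed. They show that the regret must depend exponentially on the horizon, which leaves open the number of different policies that must be tried.

The closest bounds on that number come from policy improvement, with exact evaluations and no constraints. Those that do not depend on the numerical data are exponential (Mansour and Singh [11]) or subexponential (Kalai [9], Matoušek, Sharir and Welzl [12]). The polynomial bound of Ye [16] depends on the discount factor. We know of no earlier polynomial bound in our setting. There is also a statistical difficulty: sampling never confirms that two costs are equal, so a scheme may have to revise an apparently optimal choice arbitrarily late.

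After some preparation in Section 2, we turn this difficulty into a lower bound. Section 3 concerns schemes that are optimal for all irreducible feed-forward chains, ties included. A fixed list must contain $|\mathbf A|^{\lfloor(n-1)/2\rfloor}$ policies (Theorem 3.2). An adaptive list must, on some chain and with probability at least $1/3$, reach about $n^2(|\mathbf A|-1)/16$ policies (Theorem 3.3). Section 4 matches this order for feed-forward chains with any number of feasible constraints (Theorem 4.2).

In Section 5 we show that polynomially many policies suffice, with high probability, for every feasible chain that is irreducible under all deterministic policies (Theorem 5.4). We do not need strict feasibility or uniqueness, both assumed in [2, Theorem 5.1], nor a bound on the cycle lengths. This scheme is not computationally efficient, and its polynomial does not match the lower bound.

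The scheme of Section 5 combines the halving method of learning theory [10] with the small Condorcet winning sets of Charikar et al. [5], a notion due to Elkind, Lang and Saffidine [6]. Sign patterns were used in a related way by Foniok et al. [7] to count realizable orientations of the cube, and hypotheses that change a bounded number of times are familiar from [8]. The algebra in Section 4 resembles that used to learn multiplicity automata [3].

## 1. MODEL AND ASSUMPTIONS.

The state space is $\mathbf X=\{0,\dots,N\}$, with $n=N+1\ge2$. The action space is $\mathbf A=\{1,\dots,|\mathbf A|\}$, with $|\mathbf A|\ge2$. The transition probabilities $P=\{P_{xay}\}$ are unknown. The costs $c(x,a)$, $d^k(x,a)$ and the bounds $V_k$, $1\le k\le K$, are known. Put
$$f^0:=c,\qquad f^k:=d^k-V_k\quad(1\le k\le K),\qquad f^{K+1}:=1,$$
and rescale so that $|f^k|\le1$. The constrained problem **COP** is to minimize
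$$\limsup_{t\to\infty}\frac1t\,E\sum_{t'=1}^t f^0(X_{t'},A_{t'})$$
subject to the same expression being nonpositive for $f^1,\dots,f^K$. Its value is denoted $C^*$. We take $X_1=0$; another initial state only adds a finite initial segment. The assumptions are the first two of [2].

**A1:** The chain is irreducible under every stationary deterministic policy.

**A2:** COP is feasible.

A chain is *feed-forward* if $P_{xay}>0$ implies $y>x$ or $y=0$. Layered finite-horizon problems, restarted after each episode, have this form.

Let $G$ be the set of stationary deterministic policies. A *cycle* is the period between successive visits to 0. Write $T$ for its length and $Y^k$ for the sum of $f^k$ over it, so that $Y^{K+1}=T$. For $g\in G$ define
$$F^k(g):=E^gY^k,\qquad \tau(g):=F^{K+1}(g),\qquad u^k(g):=F^k(g)/\tau(g).$$
Under A1, $T$ has finite moments and $u^k(g)$ is the long-run average of $f^k$ under $g$.

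Before each cycle, a *scheme* selects a policy in $G$ and declares whether the cycle is a *probe*. After a probe it receives the report $(Y^0,\dots,Y^{K+1})$. Its choices may be randomized, and may depend on the known data, its earlier choices and its earlier reports, but on nothing else. We do not require the proportions in which it uses the policies to converge. A scheme is *optimal* for $P$ if the resulting control solves COP. Algorithm 3.1 of [2] is a scheme that probes every member of $G$.

## 2. TIME SHARING WITH A SHORT LIST

### 2.1 The non-adaptive case.

Under A1 and A2, $C^*$ is the minimum of $\sum_g z_gu^0(g)$ over probability vectors $z$ on $G$ with $\sum_gz_gu^k(g)\le0$ for $1\le k\le K$ [2, Lemma 2.1]. We use a penalized form of this program. For $s>0$ let
$$J_s(z):=\sum_gz_gu^0(g)+s\max\Big\{0,\sum_gz_gu^1(g),\dots,\sum_gz_gu^K(g)\Big\}.\tag{2.1}$$
For nonempty $Q\subset G$, let $v_s(Q)$ be the minimum of $J_s$ over probability vectors on $Q$. Thus $v_s(G)\le C^*$ for every $s$. Changing each $u^k(g)$ by at most $\eta$ changes $J_s$ and $v_s$ by at most $(1+s)\eta$.

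Two policies are *neighbors* if they differ at exactly one state. Let $Q^+$ consist of $Q$ and all neighbors of its members. Then $|Q^+|\le n|\mathbf A||Q|$.

**Lemma 2.1:** *Assume A1.*

*(i) $v_s(Q)=v_s(B)$ for some $B\subset Q$ with $|B|\le K+1$. Moreover, $v_s(Q)$ is affine in $s$ for all large $s$.*

*(ii) If $v_s(Q^+)=v_s(Q)$, then $v_s(Q)=v_s(G)$.*

**Proof:** The number $v_s(Q)$ is the minimum of $\sum z_gu^0(g)+sw$ subject to
$$\sum z_g=1,\qquad z\ge0,\qquad w\ge0,\qquad w\ge\sum z_gu^k(g)\quad(1\le k\le K).\tag{2.2}$$
It is attained at one of finitely many vertices, which do not depend on $s$. At a vertex at least $|Q|$ inequalities are tight, so at most $K+1$ of the $z_g$ are positive. This gives (i).

By the minimax theorem there is $\lambda\ge0$ with $\sum_{k=1}^K\lambda_k\le s$ such that $v_s(Q^+)=\min_{Q^+}L$, where $L:=u^0+\sum_{k=1}^K\lambda_ku^k$. Since
$$v_s(Q)\ge\min_QL\ge\min_{Q^+}L=v_s(Q),$$
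some $g\in Q$ has $L(g)=v_s(Q)$ and no neighbor with smaller $L$.

Put $f:=f^0+\sum_{k=1}^K\lambda_kf^k$. By the Poisson equation for $g$, there is a function $h$ such that
$$e(x,a):=f(x,a)+\sum_yP_{xay}h(y)-h(x)-L(g)$$
vanishes whenever $a=g(x)$. If $g'\in G$ has invariant distribution $\pi'$, then
$$L(g')-L(g)=\sum_x\pi'(x)e(x,g'(x)).$$
By A1, $\pi'>0$. Applying this identity to the neighbors of $g$ gives $e\ge0$, so $g$ minimizes $L$ over $G$. Hence $v_s(G)\ge L(g)=v_s(Q)$, and the reverse inequality is trivial. $\square$

### 2.2 From estimates to controls.

Our schemes work in stages $j=1,2,\dots$. A stage consists of finitely many probes, placed on successive cycles whose index is a perfect square. It ends with a set $Q$, a number $s_j$, and estimates $\hat u^k(g)$ and $\hat\tau(g)\ge1$ for $g\in Q$.

To *update the control* is to find a probability vector $z$ on $Q$ that minimizes (2.1), with $s_j$ and $\hat u$ in place of $s$ and $u$. Until the next update, each non-probing cycle uses $g$ with probability proportional to $z_g/\hat\tau(g)$. Before the first update, non-probing cycles use the first policy probed.

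**Lemma 2.2:** *Assume A1 and A2, and let $s_j\to\infty$. Suppose that, almost surely, $Q$ is eventually constant, $v_s(Q)\le C^*$ for all large $s$, and on $Q$*
$$\hat u^k=u^k+O(s_j^{-2}),\qquad \hat\tau\to\tau.$$
*The final set $Q$ and the implied constants may be random. Then the scheme is optimal.*

**Proof:** The vector $z$ of stage $j$ satisfies $J_{s_j}(z)\le C^*+O(1/s_j)$. Since $|u^0|\le1$, it follows that
$$\limsup_j\sum_g z_g(u^0(g)-C^*)\le0,\qquad \limsup_j\sum_g z_gu^k(g)\le0\quad(1\le k\le K).$$
Let $Z_i$ be the sum over cycle $i$ of any one of $f^0-C^*,f^1,\dots,f^K$. Because $\hat\tau\to\tau$, the conditional mean of $Z_i$ given the earlier cycles has nonpositive upper limit along the non-probing cycles. The probes have density zero, and the conditional second moments are bounded by $4\max_gE^gT^2$. The martingale strong law gives
$$\limsup_i\,(Z_1+\dots+Z_i)/i\le0\quad\text{a.s.}$$
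By the Borel–Cantelli lemma, the length of cycle $i$ is $o(i)$. The time averages therefore also have nonpositive upper limit a.s. They are bounded, so Fatou's lemma gives the same for their expectations. $\square$

## 3. LOWER BOUNDS.

In this section $K=0$ and $c(x,a)=1\{x=N\}$. The bounds extend to any $K$ by adding vacuous constraints. Call a scheme *valid* if it is optimal for every feed-forward chain on $\mathbf X,\mathbf A$ that satisfies A1.

In each construction below all cycles have the same fixed length. A report is then a Bernoulli variable with mean $F^0(g)$, and this mean will lie in $[1/4,3/4]$.

**Lemma 3.1:** *Let $P^0,P^+,P^-$ be three such feed-forward chains, satisfying A1 and having the same cycle length. Suppose that their functions $F^0$ agree on $Q\subset G$, and that no $g\in G$ is optimal for both $P^+$ and $P^-$. Then under $P^0$ a valid scheme almost surely makes infinitely many probes outside $Q$.*

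**Proof:** Otherwise there are $M$ and $\eta>0$ such that, with $P^0$-probability $\eta$, no probe outside $Q$ occurs after cycle $M$. Consider a finite history of choices and reports with this property. Its likelihood ratio under either $P^\pm$, relative to $P^0$, is at least $3^{-M}$. If $g_i$ is the policy of cycle $i$, then for every $i$
$$P^+\{g_i\text{ is not optimal for }P^+\}+P^-\{g_i\text{ is not optimal for }P^-\}\ge3^{-M}\eta.$$
In each chain, the excess expected cycle cost of a non-optimal policy is bounded away from zero. Validity therefore forces both terms to tend to zero in the Cesàro sense, a contradiction. $\square$

### 3.1 Lists fixed in advance.

**Theorem 3.2:** *Let $n\ge3$. If all probes of a valid scheme belong to a fixed set $Q$, then $|Q|\ge|\mathbf A|^{\lfloor(n-1)/2\rfloor}$.*

**Proof:** Put $L=\lfloor(n-1)/2\rfloor$. If $n$ is odd let $x_0=0$. Otherwise let $x_0=1$, and let 0 lead to it. After $x_0$ come $L$ layers $\{x_i,x_i'\}$, with $x_L'=N$. The last layer leads to 0.

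Fix a word $(a_0,\dots,a_{L-1})\in\mathbf A^L$. Layer $i+1$ is entered at either of its states with probability $1/2$, with two exceptions:

- For $i\ge1$, action $a_i$ at $x_i$ leads to $x_{i+1}$ with probability $3/4$.
- Action $a_0$ at $x_0$ leads to $x_1$ with probability $1/2$, $3/4$, $1/4$ in $P^0,P^+,P^-$ respectively.

A1 holds. If $\pi_i$ is the probability of visiting $x_i$ in a cycle under $g$, then
$$\pi_{i+1}=\tfrac12+\tfrac14\,1\{g(x_i)=a_i\}\,\pi_i\quad(i\ge1),\qquad F^0(g)=1-\pi_L.$$
So the three chains give the same mean unless $g(x_i)=a_i$ for all $0\le i<L$. An optimal policy has $g(x_i)=a_i$ for $i\ge1$. It also has $g(x_0)=a_0$ under $P^+$, and $g(x_0)\ne a_0$ under $P^-$. By Lemma 3.1, $Q$ contains a policy that spells the word. This holds for each of the $|\mathbf A|^L$ words. $\square$

### 3.2 Lists chosen adaptively.

The next construction reveals the better actions at about $n/2$ states, one state at a time, on increasingly fine scales. Each discovery forces the scheme to re-examine the actions at about $n/2$ other states.

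**Theorem 3.3:** *Let $n\ge6$, and fix a valid scheme.*

*(i) On some feed-forward chain satisfying A1, it almost surely probes at least $(n-5)(|\mathbf A|-1)$ policies infinitely often.*

*(ii) On some feed-forward chain satisfying A1, with probability at least $1/3$, the number of distinct policies it probes is at least*
$$\frac{|\mathbf A|-1}{4}\Big\lfloor\frac{(n-4)^2}{4}\Big\rfloor .$$

**Proof:** Write $n=p+q+5$ with $p\ge1$ and $q\ge0$. A cycle has four steps. From 0 the chain moves uniformly to one of $p$ *entry* states. From there it moves uniformly to one of $y_0,\dots,y_q,y_*$. It then moves to $N-1$ or $N$, and finally to 0.

Fix $b\in\{0,1\}^q$. Put $\chi_0(a):=1$. For $i\ge1$, put $\chi_i(a):=1\{a=1\}$ if $b_i=1$, and $\chi_i(a):=1\{a\ne1\}$ if $b_i=0$. The probability of moving to $N$ is
$$\tfrac12\ \text{ from }y_*,\qquad \tfrac12-\epsilon_i\chi_i(a)\ \text{ from }y_i\text{ under action }a.$$
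The numbers $\epsilon_i\in(0,1/4]$ are chosen in Step 2. Let $P^{b,r}$ be this chain with $\epsilon_i$ replaced by 0 for $i>r$. It satisfies A1, and depends on $b$ only through $b_1,\dots,b_r$.

Let $m:=p(|\mathbf A|-1)$. Let $\alpha(g)\in\mathbb R^m$ have coordinates $1\{g(x)=a\}$, indexed by entry states $x$ and actions $a\ne1$. Writing $\chi_i(g)$ for $\chi_i(g(y_i))$, define
$$\phi_r(g):=\big(\chi_0(g)\alpha(g),\dots,\chi_r(g)\alpha(g)\big),\qquad W_r(Q):=\operatorname{span}\{\phi_r(g):g\in Q\}.$$
Call $Q$ *$r$-complete* if $W_r(Q)$ contains $(v,\dots,v)$ for every $v\in\mathbb R^m$.

*Step 1. Under $P^{b,r}$, the set of policies probed infinitely often is a.s. $r$-complete.*

If $Q$ is not $r$-complete, there is $Z=(Z_0,\dots,Z_r)$ orthogonal to $W_r(Q)$ with $\sum_iZ_i\ne0$. Set $Z_i(x,1):=0$. Define $P^\pm$ by adding $\pm\kappa Z_i(x,a)/\epsilon_i$ to the probability of moving from the entry state $x$ to $y_i$ under $a$, for $i\le r$, and compensating at $y_*$. For small $\kappa>0$ all these probabilities stay positive.

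The mean $F^0(g)$ changes by $\mp(\kappa/p)\langle Z,\phi_r(g)\rangle$, which vanishes on $Q$. A policy optimal for $P^\pm$ has $\chi_i(g)=1$ for all $i\le r$. It therefore maximizes $\pm\sum_iZ_i(x,a)$ over $a$ at each entry state $x$. For some $x$ this function of $a$ is not constant, so no policy is optimal for both chains. Apply Lemma 3.1, with $P^0=P^{b,r}$, to each of the finitely many incomplete sets $Q$. This proves the claim.

A 0-complete set has at least $m$ members, so the case $q=r=0$ proves (i).

*Step 2. Choice of scales.*

Put $\gamma:=1/(8(q+1))$ and $\epsilon_0:=1/4$. Suppose $\epsilon_0,\dots,\epsilon_r$ have been chosen. By Step 1 there is an integer $M_r\ge1$, larger than its predecessors, with the following property. For every $b$, the set $Q_r$ of policies probed in the first $M_r$ cycles is $r$-complete with $P^{b,r}$-probability at least $1-\gamma$. Set $\epsilon_{r+1}:=\gamma/M_r$.

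Let $P^b:=P^{b,q}$. The means of reports under $P^b$ and $P^{b,r}$ differ by at most $\gamma/M_r$. By coupling, the two laws of $Q_r$ are within $\gamma$ in total variation. In particular, the set $Q_\infty$ of all policies ever probed is $r$-complete with $P^b$-probability at least $1-2\gamma$.

*Step 3. Each scale adds dimension.*

Let $r\ge1$ and let $Q$ be $(r-1)$-complete. Choose linear forms $\lambda_g$, depending only on $Q$ and $b_1,\dots,b_{r-1}$, such that
$$\sum_{g\in Q}\lambda_g(v)\phi_{r-1}(g)=(v,\dots,v)\qquad(v\in\mathbb R^m).$$
The first block gives $\sum_g\lambda_g(v)\alpha(g)=v$. Define
$$Sv:=\sum_{g\in Q}\lambda_g(v)\,(1-\chi_r(g))\,\alpha(g).$$
The two maps $S$ obtained for $b_r=0$ and $b_r=1$ sum to the identity, so their ranks sum to at least $m$. Put $\sigma_r(Q,b):=\operatorname{rank}S$, and put $\sigma_r(Q,b):=0$ when $Q$ is not $(r-1)$-complete.

We have $\sum_g\lambda_g(v)\phi_r(g)=(v,\dots,v,v-Sv)$. Hence, if $Q_\infty\supset Q$ is $r$-complete, then $W_r(Q_\infty)$ contains every vector $(0,\dots,0,Sv)$. Deleting the last block maps $W_r(Q_\infty)$ onto $W_{r-1}(Q_\infty)$ and annihilates these vectors. Therefore, whenever $Q_\infty$ is $r$-complete,
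$$\Delta_r:=\dim W_r(Q_\infty)-\dim W_{r-1}(Q_\infty)\ge\sigma_r(Q_{r-1},b).$$
Always $\Delta_r\ge0$ and $\sigma_r\le m$. By Step 2,
$$E^b\Delta_r\ge E^{b,r-1}\sigma_r(Q_{r-1},b)-3\gamma m.$$
The law $P^{b,r-1}$ does not depend on $b_r$. So the average of the right side over $b$ is at least $(1-\gamma)m/2-3\gamma m\ge m/2-4\gamma m$.

*Step 4. Conclusion.*

We also have $E^b\dim W_0(Q_\infty)\ge(1-2\gamma)m$. Summing over $r$ and averaging, we find $b$ with
$$E^b\dim W_q(Q_\infty)\ge m+\frac{qm}2-(4q+2)\gamma m\ge\frac{(q+1)m}2.$$
This dimension never exceeds $(q+1)m$. It is therefore at least $(q+1)m/4$ with probability at least $1/3$. It is also at most $|Q_\infty|$. Taking $p$ and $q+1$ as nearly equal as possible proves (ii). $\square$

**Remark:** The proof uses optimality of the scheme on chains with ties. We make no such claim for schemes required to be optimal only under the uniqueness assumption A4 of [2].

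## 4. FEED-FORWARD CHAINS: A MATCHING SCHEME.

### 4.1 Estimation of the costs.

Let $P$ be feed-forward and satisfy A1. Let $o$ be the policy that always uses action 1. Let $\Gamma(x,y)$ be the probability under $o$ that, starting from $x$, the chain visits $y$ before its next return to 0, with $\Gamma(x,x)=1$. By A1, $\Gamma(0,y)>0$.

Fix $0\le k\le K+1$, and let $h_g(x)$ be the expected sum of $f^k$ under $g$ from $x$ until that return. Define
$$w_g^k(x,a):=\Gamma(0,x)\Big[f^k(x,a)-f^k(x,1)+\sum_{y>x}(P_{xay}-P_{x1y})h_g(y)\Big].$$
This vanishes for $a=1$, and depends on $g$ only through its actions above $x$. Subtracting the backward recursions for $h_g$ and $h_o$ gives
$$h_g(x)-h_o(x)=\sum_{y\ge x}\frac{\Gamma(x,y)}{\Gamma(0,y)}\,w^k_g(y,g(y)).$$
Taking $x=0$, and then substituting this identity into the definition of $w$, we obtain
$$F^k(g)=F^k(o)+\sum_xw^k_g(x,g(x)),\tag{4.1}$$
$$w^k_g(x,a)=w^k_o(x,a)+\sum_{y>x}H(x,a,y)\,w^k_g(y,g(y)).\tag{4.2}$$
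The coefficients $H$ depend on $P$, but not on $g$ or $k$.

Let the *hybrid* $g[x,a]$ use action 1 below $x$, action $a$ at $x$, and the actions of $g$ above $x$. By (4.1),
$$w^k_g(x,a)=F^k(g[x,a])-F^k(g[x,1]).\tag{4.3}$$
By (4.2), for $x<y$ and $b\in\mathbf A$,
$$w^k_{g[y,b]}(x,a)-w^k_{g[y,1]}(x,a)=H(x,a,y)\,w^k_g(y,b).\tag{4.4}$$
A single nonzero value $w^k_g(y,b)$ thus allows all the coefficients $H(\cdot,\cdot,y)$ to be measured.

### 4.2 The optimal control.

Fix $\delta\in(0,1)$. The algorithm keeps a set of *anchor* policies, initially $\{o\}$, and a set of *marked* states, initially empty. Each marked state has a *witness* $(g,b,k)$.

**Algorithm 4.1** (stage $j$):

1. Probe all hybrids of all anchors. Use enough fresh probes that, with conditional probability at least $1-\delta2^{-j}$, all sample means are within $j^{-2}$ of the corresponding $F^k$. Form estimates $\hat w$ from (4.3).
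2. Unmark each marked $y$ whose witness has $|\hat w_g^k(y,b)|\le2j^{-2}$.
3. For marked $y$, estimate $H(\cdot,\cdot,y)$ from (4.4). Compute $\hat F^k(g)$ for all $g\in G$ from (4.1)–(4.2), summing over marked states only. Update the control with $Q=G$, $s_j=j$, $\hat\tau=\max\{1,\hat F^{K+1}\}$ and $\hat u^k=\hat F^k/\hat\tau$.
4. Mark each unmarked $y$ for which Step 1 produced some $|\hat w^k_g(y,b)|>6j^{-2}$. Record one such $(g,b,k)$ as its witness, and add $g[y,b]$ and $g[y,1]$ to the anchors.

Step 1 is possible by Hoeffding's inequality, since $|Y^k|\le n$.

**Theorem 4.2:** *For every feed-forward chain satisfying A1 and A2, with any number of constraints, Algorithm 4.1 is optimal. With probability at least $1-\delta$ it probes at most $n^2|\mathbf A|$ distinct policies.*

**Proof:** Call a stage *accurate* if the event in Step 1 occurs. In such a stage each $\hat w$ has error at most $2j^{-2}$. A mark made in an accurate stage has $|w_g^k(y,b)|>4j^{-2}$, so no later accurate stage removes it.

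With probability at least $1-\delta$ all stages are accurate, and then each state is marked at most once. The anchor $o$ has at most $n|\mathbf A|$ hybrids. The two anchors added for $y$ have the same hybrids as $g$ at states $x\ge y$, so they add at most $2y|\mathbf A|$ policies. The total is at most
$$n|\mathbf A|+\sum_{y=0}^{n-1}2y|\mathbf A|=n^2|\mathbf A|.$$

Almost surely only finitely many stages are inaccurate. After the last of these, each state is unmarked at most once and marked at most once. So the marks, witnesses and anchors stabilize. By Step 2 the final witnesses have nonzero values. By Step 4, $w^k_g(x,a)=0$ for every unmarked $x$, every anchor $g$, and all $a,k$.

For unmarked $x$ it follows that $w_o^k(x,a)=0$. By (4.4), also $H(x,a,y)=0$ for every marked $y>x$. Downward induction in (4.2) now gives $w^k_g(x,a)=0$ for unmarked $x$ and **every** $g\in G$. The restricted sums in Step 3 are therefore exact.

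These sums express each $F^k(g)$ as a polynomial in the probed means and the reciprocals of the witness values. Hence $\hat F^k(g)=F^k(g)+O(j^{-2})$, and Lemma 2.2 applies. $\square$

## 5. GENERAL CHAINS.

When states can recur within a cycle, (4.3) is no longer available. We use Lemma 2.1 instead, and choose short lists so that any improvement among their neighbors eliminates half of a finite set of hypotheses.

### 5.1 Bounded statistics and their rankings.

Under A1 alone, rare long cycles prevent confidence bounds on $u^k(g)$ that are uniform in $P$. We therefore damp the reports. For $s\ge2$ let $\beta:=1-s^{-2}$, and define
$$\tau_s(g):=E^g\big[1+(T-1)\beta^T\big],\qquad u_s^k(g):=\frac{E^g[Y^k\beta^T]}{\tau_s(g)}.\tag{5.1}$$
The variables in brackets are bounded by $1+s^2$, and the first is at least 1. So these quantities can be estimated to any accuracy and confidence, from a number of probes that does not depend on $P$. Since $1-\beta^T\le Ts^{-2}$, for each fixed $P$ satisfying A1 we have
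$$\tau_s=\tau+O(s^{-2}),\qquad u^k_s=u^k+O(s^{-2}).\tag{5.2}$$

A *candidate* is a nonempty set of at most $K+1$ policies. Let $\tilde v_s(B)$ be $v_s(B)$ computed with $u_s$ in place of $u$. Let $\rho(P,s)$ be the ranking of all candidates by $\tilde v_s$, with ties allowed and smaller values preferred. Put $\nu:=n^2|\mathbf A|$.

**Lemma 5.1:** *There are numbers $2\le s_1<s_2<\cdots\to\infty$ and an integer $R=O((K+1)n^3|\mathbf A|\log|\mathbf A|)$, depending only on the known data, with the following properties.*

*(i) For each $P$ satisfying A1, $\rho(P,s_j)\ne\rho(P,s_{j+1})$ for at most $2\nu$ indices $j$.*

*(ii) Let $\mathcal V$ be the set of sequences $(\rho(P,t_1),\dots,\rho(P,t_R))$ in which $P$ satisfies A1, all $t_i\ge2$, and consecutive rankings differ at most $2\nu$ times. Then $|\mathcal V|<2^R$.*

The proof is in the Appendix. We call the elements of $\mathcal V$ *voters*, and use the following result.

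**Lemma 5.2** [5]: *Suppose each of a finite nonempty set of voters linearly orders a finite set of candidates. Then there is a committee of at most six candidates such that no candidate is preferred to every committee member by more than half of the voters.*

The lemma also holds for rankings with ties, with "preferred" meaning strictly preferred. To see this, break the ties arbitrarily.

### 5.2 The optimal control.

**Algorithm 5.3:** Fix $\delta\in(0,1)$ and set $j=1$.

1. Make all voters active and set $r=1$.
2. Apply Lemma 5.2 to the $r$th rankings of the active voters. Let $Q$ be the union of the candidates in the committee.
3. Probe the policies in $Q^+$. Use enough fresh probes that, with conditional probability at least $1-\delta2^{-j}$, the estimates of all quantities (5.1) at $s=s_j$ are within $s_j^{-2}$. Let $\hat v$ be the resulting estimate of $\tilde v_{s_j}$. Update the control on $Q$ with these estimates.
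4. Look for a candidate $B'\subset Q^+$ such that
$$\hat v(B')<\hat v(B)-4/s_j\quad\text{for every committee member }B.\tag{5.3}$$
Increase $j$ by one. If there is no such candidate, return to Step 3.
5. Keep active only those voters whose $r$th ranking strictly prefers $B'$ to every committee member. If none remain, return to Step 1. Otherwise increase $r$ by one and return to Step 2.

A *round* is the period during which one choice in Step 2 is in force. A *run* is the period from one execution of Step 1 to the next, if there is one.

**Theorem 5.4:** *Under A1 and A2, Algorithm 5.3 is optimal, and almost surely uses at most $6(K+1)n|\mathbf A|$ policies infinitely often. With probability at least $1-\delta$, the number of distinct policies it ever uses, in probing and non-probing cycles together, is at most*
$$6(K+1)n|\mathbf A|R=O\big((K+1)^2n^4|\mathbf A|^2\log|\mathbf A|\big).$$
*The implied constant is absolute.*

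**Proof:** Step 5 retains at most half of the active voters. Since $|\mathcal V|<2^R$, a run has at most $R$ rounds, and the $r$th ranking in Step 2 is always defined.

Call a stage accurate if the event in Step 3 occurs. We claim that a run whose stages are all accurate never ends. In an accurate stage,
$$|\hat v-\tilde v_{s_j}|\le(1+s_j)s_j^{-2}\le2/s_j.$$
So (5.3) implies that the true ranking $\rho(P,s_j)$ strictly prefers $B'$ to the whole committee.

Suppose the first $r$ rounds of the run end at stages $j_1<\dots<j_r$. Extend the sequence
$$\rho(P,s_{j_1}),\dots,\rho(P,s_{j_r})$$
to length $R$ by repeating its last term. By Lemma 5.1(i) it is a voter, and it passes all $r$ executions of Step 5. The active set is therefore nonempty after each round, which proves the claim.

With probability at least $1-\delta$ every stage is accurate, and there is only one run. Every policy used belongs to the list $Q^+$ of some round, and $|Q^+|\le6(K+1)n|\mathbf A|$. This gives the bound on the total number.

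Almost surely only finitely many stages are inaccurate. Hence there are finitely many runs, and some round lasts forever. This gives the bound on the policies used infinitely often.

In that last round (5.3) always fails. By accuracy for large $j$, (5.2) and Lemma 2.1(i),
$$0\le v_{s_j}(Q)-v_{s_j}(Q^+)=O(1/s_j).$$
The difference $v_s(Q)-v_s(Q^+)$ is affine for large $s$, so it vanishes for all large $s$. Lemma 2.1(ii) then gives $v_s(Q)=v_s(G)\le C^*$. By (5.2) the estimates satisfy the remaining hypotheses of Lemma 2.2, and optimality follows. $\square$

### 5.3 Comparison of the bounds.

For fixed $K$, Theorems 3.3(i) and 5.4 show that the worst-case number of policies that must be probed infinitely often is of order $n|\mathbf A|$.

For feed-forward chains, Theorems 3.3(ii) and 4.2 show that the total number probed, at any confidence level above $2/3$, is of order $n^2|\mathbf A|$ in the worst case. This is the number of transition probabilities, although no transition is ever observed.

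For general chains and fixed $K$, the total lies between $\Omega(n^2|\mathbf A|)$ and $O(n^4|\mathbf A|^2\log|\mathbf A|)$. We have not closed this gap. We also claim no rate of convergence or bound on computation. In both classes, the exponential count in [2] is unavoidable when the list is fixed in advance, and disappears when the list may grow with the data.

## APPENDIX

**Proof of Lemma 5.1:** Put $\ell:=(K+1)n\log_2|\mathbf A|$. There are at most $2^\ell$ candidates. Below, $C_0,C_1,C_2$ are absolute constants.

*Polynomials that determine the ranking.* Let $p_g$ be column 0 of the transition matrix of $g$, and let $M_g$ be that matrix with column 0 replaced by zeros. Put $U_g:=(I-\beta M_g)^{-1}$, and let $e_0$ be the unit vector of state 0. Summing over the paths of a cycle gives
$$E^g\beta^T=\beta\,e_0^\top U_gp_g,\qquad E^g[Y^k\beta^T]=\beta\,e_0^\top U_g\operatorname{diag}\big(f^k(x,g(x))\big)U_gp_g.$$
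Thus $u_s^k(g)$ is a ratio of polynomials of degree $O(n)$ in $(P,s)$. Its denominator does not vanish when $P$ satisfies A1 and $s\ge2$.

For a candidate $B$, a vertex of (2.2) is obtained by making $|B|$ of at most $2K+2$ inequalities tight. There are at most $4^{K+1}$ choices. For each choice, Cramer's rule gives the slacks and the objective value as rational functions of $(P,s)$, valid wherever the determinant of the system is nonzero. Their degrees are polynomial in $n$ and $K$.

The ranking is determined by the signs of these determinants, of these slacks, and of all pairwise differences of these objective values. Taking numerators and denominators, we obtain a family $\mathcal F$ of at most $2^{C_1\ell}$ polynomials, each of degree at most $2^{C_1\ell}$, whose signs determine $\rho(P,s)$.

*Proof of (i).* For $P\in\mathbb R^\nu$, let $\mathcal Z_P$ be the finite set of real roots of those polynomials $\varphi(P,\cdot)$, $\varphi\in\mathcal F$, that are not identically zero. The set
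$$\{(P,t_0,\dots,t_\nu):t_0,\dots,t_\nu\in\mathcal Z_P\}$$
is semialgebraic and has finite fibers over $\mathbb R^\nu$. Its dimension is therefore at most $\nu$. Neither projection nor Zariski closure increases the dimension of a semialgebraic set [4, Section 2.8]. Hence there is a nonzero polynomial $\psi$, independent of $P$, which vanishes at every $(t_0,\dots,t_\nu)\in\mathcal Z_P^{\nu+1}$.

Suppose that $t_0\ge s_1\ge2$ and $t_{i+1}\ge2^{t_i}$ for all $i$. Order the monomials of $\psi$ lexicographically, with $t_\nu$ most significant. The ratio of any other monomial to the leading one is at most $(\log_2t_i)^{\deg\psi}/t_i$, where $i$ is the largest index at which their exponents differ. If $s_1$ is large enough, the leading term dominates and $\psi(t_0,\dots,t_\nu)\ne0$. Fix such an $s_1$, and set $s_{j+1}:=2^{s_j}$.

If the ranking changes between $s_j$ and $s_{j+1}$, then $\mathcal Z_P$ meets $[s_j,s_{j+1}]$. Suppose this happened for $2\nu+1$ indices. Taking every second one would give $t_0,\dots,t_\nu\in\mathcal Z_P$ with $t_0\ge s_1$ and $t_{i+1}\ge2^{t_i}$. This contradicts the choice of $s_1$.

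*Proof of (ii).* We use the following form of the bound of Pollack and Roy [13]: $m$ real polynomials of degree at most $d\ge1$ in $v$ variables realize at most $(50dm)^v$ vectors of signs in $\{-,0,+\}^m$.

A voter consists of at most $2\nu+1$ constant blocks. Their boundaries can be placed in at most $R^{2\nu}$ ways. Choose one value of $t$ for each block. The rankings are then determined by the signs of at most $(2\nu+1)|\mathcal F|$ polynomials in $3\nu+1$ variables, namely $P$ and these values of $t$. Since $\nu\le2^{3\ell}$,
$$\log_2|\mathcal V|\le2\nu\log_2R+C_2\nu\ell.$$
Take $R:=\lceil C_0\nu\ell\rceil$. Then $\log_2R\le\log_2(2C_0)+4\ell$, so the right side is less than $R$ when $C_0$ is large enough. $\square$
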